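\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title[The minimal order of adaptive consensus]{The minimal order of finite-gain adaptive consensus with exponential decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Concurrent learning gives exponential consensus of linear agents with matched uncertainty and no persistent excitation, but its memory is quadratic in the number $m$ of unknown parameters of an agent. This paper determines how much of that memory is necessary for deterministic finite-gain controllers that read the regressors online. Suppose that the decay must be uniform once data of full rank have been seen. Then the minimal number of real controller states per agent is $m(m+3)/2$ for continuous controllers, and $\lfloor (m+1)^2/4\rfloor$ for piecewise smooth controllers that switch at sampling times. Both values are exact up to an additive $p+1$, where $p$ is the dimension of an agent. For the second class we also prove a dichotomy that needs no uniformity. With $m^2/4+O(m)$ states per agent, exponential consensus is achievable for all bounded continuous regressors. With fewer than $\lfloor m^2/4\rfloor-p$, no convergence rate can be guaranteed, however slow, even with unlimited digital memory.
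\end{abstract}

\maketitle

\section{Introduction}

Consensus protocols allow a network of vehicles, robots or sensors to agree on a common motion through local interaction. When the agents contain unknown parameters, the protocol includes an adaptive law. The number of states of this law, called its order, is the memory that the network must provide.

We consider $n$ linear agents of dimension $p$, each with $m$ unknown parameters in a matched uncertainty. The gradient controller of Mei, Ren and Song \cite{MRS} has $m$ states per agent and achieves asymptotic consensus, but comes with no rate. Choi and Jang \cite{ChJ} obtained an exponential rate by adding the concurrent learning term of Chowdhary and Johnson \cite{CJ}. It replaces persistent excitation by a stack of recorded data of rank $m$, and such a stack has at least $m^2$ entries. Quadratic memory also appears in Kreisselmeier's filters \cite{Kr}, in regressor extension and mixing \cite{ABOP}, in integral concurrent learning \cite{PKD} and in regulation-triggered least squares \cite{KK}. This raises the question of whether a better design could keep the exponential rate with much less memory.

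The purpose of this paper is to answer that question with matching lower and upper bounds. The bounds concern deterministic controllers that have finite gain and do not know the regressors in advance. No estimator structure is assumed, and the lower bounds allow a centralized controller. There are three results.
\begin{enumerate}[(i)]
\item In \cite{ChJ}, the recorded data fix a decay estimate that is valid whatever the regressors do afterwards. A continuous controller with this property, at any rate, needs $m(m+3)/2-p-1$ states per agent. An exponential rate is achieved with $m(m+3)/2$. Thus the covariance matrix of least squares essentially cannot be compressed.
\item If the controller is piecewise smooth and may switch at sampling times, the two numbers become $\lfloor (m+1)^2/4\rfloor-p$ and $\lfloor (m+1)^2/4\rfloor$. For large $m$, switching saves a factor of two and no more.
\item A smooth or switched controller with fewer than $\lfloor m^2/4\rfloor-p$ states per agent has no convergence rate at all, even if the constants may depend on the entire regressor. At about half this order, the same holds for regressors satisfying the rank condition of \cite{ChJ}. Both thresholds are sharp for switched controllers, to leading order in $m$.
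\end{enumerate}
In (iii) the controller may discard any finite amount of data and try again forever. We therefore have to show that partial knowledge never accumulates, no matter how many measurements arrive.

Several works give memory lower bounds for related problems. Abelson \cite{Ab} bounded the number of real messages in smooth distributed computation by rank arguments. Jenkinson Alvarez \cite{JA} showed that a continuous state which reproduces ridge regression must be as large as the Gram matrix together with the cross moments. This is the closest result to (i) that we know. There the estimator is prescribed. Here it is not, and the Gram matrix need not be recoverable from the state. Raz \cite{Raz} proved that learning a parity needs quadratic memory or exponentially many samples; see \cite{Par} for a tight version. For (iii) we borrow his idea of following the subspace of linear equations known to the learner, and develop a differential form of it. Dagan, Kur and Shamir \cite{DKS}, Sharan, Sidford and Valiant \cite{SSV} and Blanchard \cite{Bl} proved memory lower bounds for regression and feasibility problems. Like the parity bounds, these count bits, so they do not restrict the order of a controller with exact real states. We are not aware of an earlier quadratic lower bound on the order needed for exponential adaptive consensus or regulation.

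The paper proceeds as follows. Section \ref{sec2} sets up the problem and states the theorems. Section \ref{sec3} treats continuous controllers, and Section \ref{sec4} treats switched controllers. Section \ref{sec5} proves that controllers of low order have no rate. Section \ref{sec6} gives examples and discusses the hypotheses.

\section{Preliminaries}\label{sec2}

In this section we describe the network and the admissible controllers, and then state the results.

\subsection{Graph theory}
Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$ with $n\ge2$. We write $[a_{ij}]$ for its adjacency matrix, $\mathcal L$ for its Laplacian, and $\lambda_2$ for the smallest positive eigenvalue of $\mathcal L$. The consensus error of the states $x_1(t),\dots,x_n(t)$ is
\[
E(t)=\Big(\sum_{i=1}^n|x_i(t)-\bar x(t)|^2\Big)^{1/2},\qquad \bar x=\frac1n\sum_{i=1}^n x_i .
\]

\subsection{Problem statement}
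The agents obey
\begin{equation}\label{plant}
\dot x_i=Ax_i+B(u_i+y_i),\qquad y_i(t)=\Phi_i(t)\theta_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\in\R^p$, $u_i\in\R^q$, and $\theta_i\in\R^m$ is unknown. The initial state $x(0)$ is arbitrary and fixed. A \emph{scenario} is a choice of parameters with $|\theta_i|\le1$ and of continuous regressors $\Phi_i:[0,\infty)\to\R^{q\times m}$ with $\|\Phi_i(t)\|\le1$.

In \cite{ChJ} the regressor may also depend on $x_i$. Our lower bounds apply to that larger class. So do our designs, since they use only the values of the regressor along the solution.

\begin{ass}\label{ass1}
The pair $(A,B)$ is stabilizable and $B\neq0$.
\end{ass}

Let $P>0$ solve $A^TP+PA-PBB^TP+I_p=0$. Put $K=-B^TP$ and fix $\alpha\ge1/(2\lambda_2)$. All our designs use the input of \cite{ChJ,MRS},
\begin{equation}\label{input}
u_i=\alpha K\sum_{j=1}^na_{ij}(x_i-x_j)-\Phi_i\hat\theta_i .
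\end{equation}
The lower bounds cover a much wider class. A \emph{controller of order $N$} has a state $z\in\R^N$ and a mode $\mu$ in a countable set. Their initial values may depend on $x(0)$ only. Between integer times the mode is constant and
\begin{equation}\label{flow}
\dot z=f_\mu(t,x,z,\Phi,y),\qquad u=h_\mu(t,x,z,\Phi).
\end{equation}
Here $x,u,\Phi,y$ collect the current values of all agents. At each time $k=1,2,\dots$ the controller performs an update
\begin{equation}\label{jump}
\mu^+=\kappa_k(\mu,x,z,\Phi,y),\qquad z^+=J_{k,\mu^+}(x,z,\Phi,y).
\end{equation}
The number of states per agent is $N/n$. As in concurrent learning, $y$ is available to the adaptive law. It may not enter $u$ directly, since $u=-y$ would make the problem trivial.

\begin{ass}[Finite gain]\label{ass2}
In every scenario the solution exists for all $t\geq0$. Moreover there is a constant $\Lambda$, which may depend on the scenario, such that for all $t$ the maps $f_{\mu(t)}(t,\cdot)$ and $h_{\mu(t)}(t,\cdot)$ are $\Lambda$-Lipschitz on
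\begin{equation}\label{tube}
\big\{|(x,z)-(x(t),z(t))|\le1,\ \ \|\Phi_i\|\le1,\ |y_i|\le1\ \text{ for all } i\big\}.
\end{equation}
\end{ass}

This holds, for example, for a time-invariant locally Lipschitz controller with finitely many modes and bounded closed-loop signals. It places no bound on the gain of the updates \eqref{jump}. Both assumptions are in force throughout.

The rank condition of concurrent learning, with data recorded at integer times, is the following.

\medskip
\noindent\textbf{Condition 1.} There is an integer $k_0$ such that $\sum_{k=1}^{k_0}\Phi_i(k)^T\Phi_i(k)>0$ for every $i$.
\medskip

\begin{defn}\label{defU}
A controller achieves \emph{uniform consensus} if the following holds whenever a scenario satisfies Condition 1 at time $k_0$. There is a function $\rho(t)\to0$ such that $E(t)\le\rho(t)$ in all scenarios that have the same parameters and the same regressors on $[0,k_0]$. If one can always take $\rho(t)=Ce^{-\gamma t}$ with $\gamma>0$, it achieves \emph{uniform exponential consensus}.
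\end{defn}

This is a weak form of the guarantee in \cite{ChJ}, where the decay estimate depends on the regressors only through the smallest eigenvalue of the recorded data.

We call a controller \emph{continuous} if it has one mode, the maps $f,h,J_k$ are continuous, and $f,h$ are locally Lipschitz in $(x,z,\Phi,y)$, locally uniformly in $t$.

\begin{thm}\label{thm1}
A continuous controller that achieves uniform consensus has order
\[
N\ge n\Big(\frac{m(m+3)}2-p-1\Big).
\]
Conversely, the input \eqref{input} with the update rule
\begin{equation}\label{ls}
\begin{aligned}
\dot{\hat\theta}_i&=\Gamma_i\big[\Phi_i^T(y_i-\Phi_i\hat\theta_i)+\hat\theta_i\big],&\hat\theta_i(0)&=0,\\
\dot\Gamma_i&=\Gamma_i^2-\Gamma_i-\Gamma_i\Phi_i^T\Phi_i\Gamma_i,&\Gamma_i(0)&=I_m,
\end{aligned}
\end{equation}
where $\Gamma_i$ is symmetric, has order $nm(m+3)/2$ and achieves uniform exponential consensus.
\end{thm}

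\subsection{Switched controllers}
A history stack is usually managed by discrete decisions, which a continuous controller cannot make. We call a controller \emph{switched} if
\begin{itemize}
\item every $f_\mu$ and $h_\mu$ is $C^\infty$;
\item every set $\{\kappa_k(\mu,\cdot)=\nu\}$ is a countable union of closed sets;
\item $J_{k,\nu}$ is $C^\infty$ on an open set containing $\{\kappa_k(\mu,\cdot)=\nu\}$ for all $\mu$.
\end{itemize}
The second requirement holds for any rule made of finitely many equality or inequality tests on continuous functions. The mode can hold any finite string, for instance all sampled and quantized messages received so far. Digital memory is therefore unlimited and is not counted in $N$. A smooth differential equation without updates is both continuous and switched.

\begin{thm}\label{thm2}
A switched controller that achieves uniform consensus has order
\[
N\ge n\Big(\Big\lfloor\frac{(m+1)^2}4\Big\rfloor-p\Big).
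\]
Conversely, there is a distributed switched controller with finitely many modes and order $n\lfloor(m+1)^2/4\rfloor$ that achieves uniform exponential consensus.
\end{thm}

The last theorem asks for no uniformity.

\begin{thm}\label{thm3}
Consider a switched controller of order $N$, and let $\rho:[0,\infty)\to(0,\infty)$ be any function with $\rho(t)\to0$.
\begin{enumerate}[(a)]
\item If $N+np<n\lfloor m^2/4\rfloor$, there is a scenario in which
\begin{equation}\label{norate}
\limsup_{t\to\infty}\frac{E(t)}{\rho(t)}=\infty .
\end{equation}
Its regressors are smooth, with bounded derivatives of every order.
\item If $N+np<\lceil n/2\rceil\lfloor m^2/4\rfloor$, this scenario can be chosen to satisfy Condition 1, with $\sum_{k=1}^{nm}\Phi_i(k)^T\Phi_i(k)\ge\frac1{16}I_m$ for every $i$.
\end{enumerate}
Conversely, a distributed switched controller of order $n(\lfloor(m+1)^2/4\rfloor+m+1)$ makes $E(t)$ decay exponentially in every scenario. A switched controller of order $\lceil n/2\rceil(\lfloor(m+1)^2/4\rfloor+2m+1)$, with memory shared between agents, does so in every scenario satisfying Condition 1.
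\end{thm}

\section{Continuous controllers}\label{sec3}

In this section we prove Theorem \ref{thm1}. We start with two lemmas that are used for all three theorems. We write $\zeta=(x,z)\in\R^D$, where $D=N+np$.

\begin{lem}\label{iss}
There are $C>0$ and $\gamma\in(0,1)$ such that, under the input \eqref{input},
\[
E(t)\le Ce^{-\gamma t}E(0)+C\int_0^te^{-\gamma(t-s)}\max_i|y_i(s)-\Phi_i(s)\hat\theta_i(s)|\,ds .
\]
\end{lem}

\begin{proof}
In an orthonormal eigenbasis of $\mathcal L$, the disagreement dynamics has diagonal blocks $A_\lambda=A-\alpha\lambda BB^TP$ with $\lambda\ge\lambda_2$. They are Hurwitz because
\[
A_\lambda^TP+PA_\lambda=-I_p-(2\alpha\lambda-1)PBB^TP\le-I_p .
\]
The estimate follows by variation of constants.
\end{proof}

Fix a unit vector $\beta\in\R^q$ with $B\beta\ne0$. Fix a smooth function $\chi:\R\to[0,1]$ that is positive exactly on $(-\frac12,\frac12)$ and has $\chi(0)=1$. A \emph{pulse scenario} has regressors
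\begin{equation}\label{pulse}
\Phi_i(t)=\sum_{k\ge1}\chi(t-k)\,\beta\phi_{i,k}^T,\qquad \phi_{i,k}\in\R^m,\quad|\phi_{i,k}|\le1 .
\end{equation}
We say that at step $k$ agent $i$ receives the vector $\phi_{i,k}$ with the \emph{label} $\phi_{i,k}^T\theta_i$. A step at which all vectors vanish is a \emph{pause}. Note that $\Phi_i(k)^T\Phi_i(k)=\phi_{i,k}\phi_{i,k}^T$. The closed loop depends on a scenario only through $(\Phi,y)$, hence only through the vectors and the labels.

The next lemma shows that if the controller confuses two parameters, then a single pulse causes an error whose size does not decrease with waiting.

\begin{lem}\label{probe}
Suppose that two pulse scenarios with parameters $\theta,\theta'$ have the same mode and the same state $\zeta$ at time $k_0+\frac12$. Let $|\phi|\le1$ and $\phi^T\theta_i\ne\phi^T\theta_i'$. For $k>k_0$, continue both scenarios by pauses at the steps strictly between $k_0$ and $k$, and give $\phi$ to agent $i$ alone at step $k$. Then there are $c>0$ and $\tau\in(0,\frac12)$, independent of $k$, such that in at least one of the two scenarios
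\[
E(k-\tfrac12+\tau)\ge c .
\]
In particular, uniform consensus fails if two pulse scenarios with $\theta\neq\theta'$ satisfy Condition 1 at time $k_0$ and have the same mode and state at time $k_0+\frac12$.
\end{lem}

\begin{proof}
Let $\zeta^0$ be the common solution obtained by pausing forever after step $k_0$. By Assumption \ref{ass2}, the closed-loop vector field is Lipschitz on the sets \eqref{tube} around $\zeta^0$, uniformly in time. The constants below depend on this Lipschitz constant but not on $k$.

Put $t_0=k-\frac12$. The two solutions $\zeta,\zeta'$ equal $\zeta^0$ at $t_0$ and share its mode on $[t_0,k)$. By Gronwall's inequality they stay in \eqref{tube} on $[t_0,t_0+\tau]$ if $\tau$ is small enough. Let
\[
\Delta=\phi^T(\theta_i-\theta_i'),\qquad X=\int_{-1/2}^{-1/2+\tau}\chi(s)\,ds>0 .
\]
On this interval the regressors agree, and $y-y'$ has the single nonzero block $\Delta\chi(t-k)\beta$. Gronwall's inequality gives $|\zeta-\zeta'|\le C|\Delta|X$ there. Since $h_\mu$ does not depend on $y$, integrating \eqref{plant} yields
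\[
\big|(x-x')(t_0+\tau)-\Delta X\,(\mathbf e_i\otimes B\beta)\big|\le C'\tau|\Delta|X ,
\]
where $\mathbf e_i$ is the $i$-th coordinate vector. The consensus error is a seminorm, and its value at $\mathbf e_i\otimes B\beta$ is $\sqrt{1-1/n}\,|B\beta|$. For small $\tau$, the sum of the two consensus errors at time $t_0+\tau$ is therefore at least $\frac12|B\beta||\Delta|X$. This proves the first claim. The second follows by letting $k\to\infty$.
\end{proof}

To produce such a pair of scenarios we use the Borsuk--Ulam theorem \cite{Ma}: a continuous map from a sphere centered at the origin of $\R^d$ into $\R^D$, with $D<d$, takes the same value at two antipodal points. Its use against continuous encodings is familiar from approximation theory \cite{DHM}. What we need is a large sphere of data on which antipodal points are incompatible. It comes from the optimality conditions for a quadratic function on a sphere, which are well known in trust-region methods \cite{MS}.

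Let $\mathcal V$ be the space of pairs $(S,v)$, where $S$ is a symmetric $m\times m$ matrix of trace zero and $v\in\R^m$. We give it the Euclidean norm of the entries. Its dimension is $m(m+3)/2-1$.

\begin{lem}\label{sphere}
For each $(S,v)\in\mathcal V$ there is a unique matrix $G=S+\lambda I_m\ge0$ such that $G\vartheta=v$ has a solution with $|\vartheta|=1$. It depends continuously on $(S,v)$, and $\|G\|\le2\|S\|+|v|$. Let $(S,v)\ne0$, and let $(G,\vartheta)$ and $(G',\vartheta')$ correspond to $(S,v)$ and $(-S,-v)$. Then
\[
G(\vartheta-\vartheta')\ne0,\qquad G'(\vartheta-\vartheta')\ne0 .
\]
\end{lem}

\begin{proof}
The function $\lambda\mapsto|(S+\lambda I_m)^{-1}v|$ is continuous for $\lambda>-\lambda_{\min}(S)$ and tends to $0$ at infinity. If it takes the value $1$, we have a solution. Otherwise it stays below $1$. A limit point as $\lambda\downarrow-\lambda_{\min}(S)$ then solves $(S-\lambda_{\min}(S)I_m)\vartheta=v$ with $|\vartheta|\le1$, and adding a kernel vector makes the norm $1$.

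Let $\psi(w)=w^TSw-2v^Tw$. Expanding the square shows that
\begin{equation}\label{square}
\psi(w)-\psi(\vartheta)=(w-\vartheta)^TG(w-\vartheta)\qquad\text{for }|w|=1 .
\end{equation}
Thus $\vartheta$ minimizes $\psi$ on the unit sphere. If $(G_1,\vartheta_1)$ and $(G_2,\vartheta_2)$ are two solutions, then \eqref{square} gives $G_1(\vartheta_2-\vartheta_1)=0$. Hence $G_1\vartheta_2=v=G_2\vartheta_2$, and so $G_1=G_2$. The identity $\lambda=v^T\vartheta-\vartheta^TS\vartheta$ gives the norm bound. The map $(S,v)\mapsto G$ is locally bounded and has a closed graph, so it is continuous.

Finally, $\vartheta'$ maximizes $\psi$ on the unit sphere. With $d=\vartheta-\vartheta'$, formula \eqref{square} and its counterpart for $-\psi$ give
\[
d^TGd=d^TG'd=\max_{|w|=1}\psi-\min_{|w|=1}\psi .
\]
If $\psi$ were constant on the sphere, then $v=0$ and $S$ would be a multiple of $I_m$, hence zero. So the right-hand side is positive.
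\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For the lower bound, suppose that $D<n\dim\mathcal V$. Take a point $(S_i,v_i)_{i=1}^n$ on the sphere of radius $1/3$ in $\mathcal V^n$, and let $G_i$ be given by Lemma \ref{sphere}. Then $\|G_i\|\le1$. At steps $1,\dots,m$, give agent $i$ the rows of $G_i$, with the entries of $v_i$ as labels. Any unit solution $\theta_i$ of $G_i\theta_i=v_i$ produces these labels.

The vectors and labels depend continuously on the point of the sphere, although $\theta_i$ need not. Hence $\zeta(m+\frac12)$ is a continuous function on the sphere. By the Borsuk--Ulam theorem it agrees at two antipodal points. Let $(G_i,\theta_i)$ and $(G_i',\theta_i')$ correspond to these points. If $(S_i,v_i)=0$, then $G_i=G_i'=0$, and we choose $\theta_i=\theta_i'$. For all other agents, and there is at least one, Lemma \ref{sphere} gives $\theta_i\ne\theta_i'$.

At steps $m+1,\dots,2m$, give agent $i$ the rows of the orthogonal projection $\Pi_i$ onto $(\theta_i-\theta_i')^\perp$. The labels are the same in the two scenarios, so the states still agree at time $2m+\frac12$. A nonzero vector in $\ker\Pi_i$ is a multiple of $\theta_i-\theta_i'$. By Lemma \ref{sphere} it lies neither in $\ker G_i$ nor in $\ker G_i'$. Both scenarios therefore satisfy Condition 1 at time $2m$, and Lemma \ref{probe} shows that uniform consensus fails.

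For the upper bound, direct differentiation shows that the solution of \eqref{ls} is
\[
\Gamma_i(t)=\Big(I_m+\int_0^te^{t-s}\Phi_i(s)^T\Phi_i(s)\,ds\Big)^{-1},\qquad
\hat\theta_i(t)=\theta_i-\Gamma_i(t)\theta_i .
\]
These states are bounded. The right-hand sides of \eqref{input} and \eqref{ls} are polynomials in $(z,\Phi,y)$, plus a linear term in $x$. So Assumption \ref{ass2} holds. If Condition 1 holds at time $k_0$, then by continuity of $\Phi_i$ there is $c>0$ with
\[
\int_0^{k_0}e^{-s}\Phi_i(s)^T\Phi_i(s)\,ds\ge cI_m\qquad\text{for all } i .
\]
Hence $|\hat\theta_i(t)-\theta_i|\le e^{-t}/c$ for $t\ge k_0$, whatever the later regressors are. Lemma \ref{iss} completes the proof.
\end{proof}

\begin{rem}
The confusion in this proof is not a matter of precision. In Lemma \ref{sphere} we have $G+G'=(\lambda+\lambda')I_m$ with $\lambda+\lambda'>0$, and
\[
(\lambda+\lambda')\vartheta^T\vartheta'=v^T\vartheta'-v^T\vartheta=-\vartheta'^TG'\vartheta'-\vartheta^TG\vartheta\le0 .
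\]
So the controller confuses two unit vectors that are at least a right angle apart.
\end{rem}

\section{Switched version}\label{sec4}

The state of a switched controller need not depend continuously on the data, so the argument above does not apply. We use the following local substitute.

\begin{lem}\label{baire}
Consider a switched controller, started in a fixed mode at time $k+\frac12$ for some $k\ge0$. Let its state $\zeta$ at that time, and the vectors and labels of the next $l$ steps, come from scenarios and depend smoothly on a point of an open subset of a Euclidean space. Then every nonempty open subset contains a nonempty open set on which the next $l$ modes are constant. On that set the solution up to time $k+l+\frac12$ depends smoothly on the point.
\end{lem}

\begin{proof}
The value of $(x,z,\Phi,y)$ just before the first update depends continuously on the point. Hence the points that select a given mode form a countable union of relatively closed sets. There are countably many modes, so by Baire's theorem one of these sets has an interior point. Near that point the update and the following flow are smooth. We repeat the argument $l$ times.
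\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $r=\lceil m/2\rceil$, so that $r(m+1-r)=\lfloor(m+1)^2/4\rfloor$. Suppose that $D<nr(m+1-r)$. Take $M_i\in\R^{r\times(m-r)}$ and $b_i\in\R^r$ with $\|M_i\|<1$ and $|b_i|<\frac12$. At steps $1,\dots,r$, give agent $i$ the rows of $\frac12[\,I_r\ \ M_i\,]$, with the entries of $\frac12b_i$ as labels. These labels are produced by every parameter
\[
\theta_i=(b_i-M_i\xi_i,\ \xi_i),\qquad |\xi_i|\le\tfrac14 .
\]
By Lemma \ref{baire}, there is an open ball of data $(M,b)$ on which the modes are constant and $\zeta(r+\frac12)$ is continuous. Its dimension exceeds $D$. By the Borsuk--Ulam theorem, two different points $(M,b)$ and $(M',b')$ of the ball give the same state.

Choose the same $\xi_i$ in both scenarios, in such a way that $b_i-M_i\xi_i\ne b_i'-M_i'\xi_i$ for some $i$. At each step $k=r+1,\dots,m$, give every agent the $k$-th coordinate vector. The labels are the entries of $\xi_i$ in both scenarios, so the modes and states still agree at time $m+\frac12$. Both scenarios satisfy Condition 1 at time $m$, and $\theta\neq\theta'$. By Lemma \ref{probe}, uniform consensus fails.

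For the upper bound, agent $i$ stores the affine space $F_i$ of solutions $\vartheta$ of the equations $\Phi_i(k)\vartheta=y_i(k)$ sampled so far. If $F_i$ has codimension $j$, we write it in the reduced form
\begin{equation}\label{flat}
F_i=\{\vartheta:\ \vartheta_{\mathcal I}+M\vartheta_{\mathcal I^c}=b\},\qquad\mathcal I\subset\{1,\dots,m\},\quad|\mathcal I|=j .
\end{equation}
The set $\mathcal I$ is kept in the mode. The pair $(M,b)$ occupies $j(m+1-j)\le\lfloor(m+1)^2/4\rfloor$ real states, which are constant between updates.

New equations are added by Gauss--Jordan elimination, and an equation whose reduced row vanishes is discarded. This takes finitely many zero tests and rational operations with nonzero denominators. We record the old set $\mathcal I$ and the outcomes of the latest tests in the new mode. The result is a switched controller with finitely many modes.

In \eqref{input} we let $\hat\theta_i$ be the point of \eqref{flat} with $\vartheta_{\mathcal I^c}=0$. Each $F_i$ changes at most $m$ times, so $z$ is bounded and Assumption \ref{ass2} holds. If Condition 1 holds at time $k_0$, then $F_i=\{\theta_i\}$ from that time on. Lemma \ref{iss} gives uniform exponential consensus.
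\end{proof}

\section{Absence of a convergence rate}\label{sec5}

In this section we prove Theorem \ref{thm3}. One confused pair is no longer enough, because the pulse that exposes the confusion also gives the controller new information. We construct a scenario step by step, keeping an open set of candidates on which the parameters are never determined by the state. Throughout, the controller is switched and
\[
r=\lfloor m/2\rfloor,\qquad s=m-r,\qquad rs=\lfloor m^2/4\rfloor .
\]

\subsection{The equations known to the controller}
Consider pulse scenarios in which each step is either a pause or gives a vector to a single agent. Fix such a schedule for steps $1,\dots,k$. Let $\omega$ consist of $\theta$ and of all the vectors given so far. Each $\theta_i$ and each vector ranges in the open unit ball. We write $\zeta(\omega)$ for the state at time $k+\frac12$, and $\theta_{-i}$ for the parameters of the agents other than $i$.

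A \emph{family at step $k$} is a nonempty open set $\cO$ of points $\omega$ such that the modes up to step $k$ are constant on $\cO$, and the smooth maps
\[
\zeta,\qquad(\zeta,\theta),\qquad(\zeta,\theta_{-i})\quad(1\le i\le n)
\]
have constant rank on $\cO$. A smooth map has constant rank on the open set where its rank is maximal. By Lemma \ref{baire}, every nonempty open set of points $\omega$ therefore contains a family. On a family we define subspaces of $\R^m$ by
\begin{equation}\label{UW}
U_i(\omega)=d\theta_i\big(\ker d(\zeta,\theta_{-i})(\omega)\big),\qquad W_i(\omega)=U_i(\omega)^\perp .
\end{equation}
By the constant rank conditions, these are smooth vector bundles over $\cO$. The space $U_i$ consists of the changes of $\theta_i$ that can be hidden from the state, to first order, by changing the past vectors. Thus $W_i$ describes the linear equations on $\theta_i$ that the controller retains.

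We next measure how much these equations move with the past vectors. Let $W$ be a smooth bundle of subspaces of $\R^m$ over an open set, and let $\delta$ be a tangent vector at $\omega$. For $w\in W(\omega)$ and $v\in W(\omega)^\perp$, set
\[
T_W(\delta)(w,v)=v^T\,d\bar w(\omega)\,\delta ,
\]
where $\bar w$ is a local section of $W$ with $\bar w(\omega)=w$. A section that vanishes at $\omega$ has its derivative in $W(\omega)$. So this bilinear form does not depend on the choice of $\bar w$.

\begin{defn}\label{free}
Let $I\subset\{1,\dots,n\}$. Bundles $(W_i)_{i\in I}$ are \emph{free} at $\omega$ if there are $s$-dimensional subspaces $Y_i\subset W_i(\omega)^\perp$ such that the linear map
\begin{equation}\label{onto}
\delta\longmapsto\big(T_{W_i}(\delta)|_{W_i(\omega)\times Y_i}\big)_{i\in I},
\end{equation}
restricted to tangent vectors with $d\theta\,\delta=0$, is onto the space of all such tuples of bilinear forms. A family is \emph{$I$-free} if the bundles $(W_i)_{i\in I}$ of \eqref{UW} are free at each of its points.
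\end{defn}

Freeness implies $\dim W_i\le r$ for $i\in I$. It is an open condition, because $Y_i$ can be projected onto the nearby spaces $W_i^\perp$. It passes to subbundles, with the same $Y_i$, because restriction of bilinear forms is onto. It also passes to subsets of $I$. At step $0$ the state does not depend on $\theta$, so all $W_i$ vanish and the family is $\{1,\dots,n\}$-free.

The first lemma says that each retained equation costs at least $s$ states.

\begin{lem}\label{cost}
On an $I$-free family we have $s\sum_{i\in I}\dim W_i\le D$.
\end{lem}

\begin{proof}
By the constant rank theorem, $\Psi=(\zeta,\theta)$ is locally a submersion onto a submanifold $\mathcal M$ of $\R^D\times\R^{nm}$. By \eqref{UW},
\[
U_i(\omega)=\{v:\ (0,\mathbf e_i\otimes v)\text{ is tangent to }\mathcal M\text{ at }\Psi(\omega)\}.
\]
So $W_i$ depends locally only on $\Psi$. Let $\Sigma$ be a smooth local right inverse of $\Psi$ with $\Sigma(\Psi(\omega))=\omega$. If $\bar w$ is a section of $W_i$, then $\bar w\circ\Sigma\circ\Psi$ is another section with the same value at $\omega$. It follows that $T_{W_i}(\delta)=0$ whenever $d\theta\,\delta=0$ and $d\zeta\,\delta=0$.

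On $\{d\theta\,\delta=0\}$, the map \eqref{onto} therefore has rank at most $D$. It is onto a space of dimension $s\sum_{i\in I}\dim W_i$.
\end{proof}

The second lemma says that freeness survives a step, whatever the controller chooses to keep or forget.

\begin{lem}\label{step}
Let $\cO$ be an $I$-free family at step $k$. Suppose that step $k+1$ is one of the following:
\begin{enumerate}[(1)]
\item a pause;
\item a new vector $\phi$ for an agent $i\notin I$;
\item a new vector $\phi$ for an agent $i\in I$ with $\dim W_i<r$.
\end{enumerate}
Let $\cO'$ be a nonempty open subset of $\cO$ in case (1), and of $\cO\times\{|\phi|<1\}$ otherwise. Then $\cO'$ contains an $I$-free family at step $k+1$. In case (1), no $\dim W_j$ increases.
\end{lem}

\begin{proof}
Shrink $\cO'$ to a family at step $k+1$, and denote its bundles by $U_j^+$ and $W_j^+$. Since the modes are constant, the new state is a smooth function of $\zeta$ in case (1), and of $(\zeta,\phi,\phi^T\theta_i)$ in the other cases.

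Let $v\in U_j(\omega)$. There is a tangent vector $\delta$ with $d\zeta\,\delta=0$ and $d\theta\,\delta=\mathbf e_j\otimes v$. If there is a new vector $\phi$, extend $\delta$ by zero in that variable. The new label is unchanged to first order if $j\ne i$ or $v\perp\phi$, and then so is the new state. Taking orthogonal complements, we get
\begin{equation}\label{incl}
W_i^+\subset W_i+\R\phi\quad\text{if agent $i$ receives $\phi$},\qquad W_j^+\subset W_j\quad\text{for all other }j .
\end{equation}
Freeness passes to subbundles, so cases (1) and (2) follow.

In case (3), put $Q_i=W_i+\R\phi$ and $Q_j=W_j$ for $j\in I\setminus\{i\}$. It is enough to find one point of $\cO'$ at which $\phi\notin W_i$ and $(Q_j)_{j\in I}$ is free. Indeed, the $Q_j$ are then smooth and free on a neighborhood of that point, and \eqref{incl} shows that this neighborhood is an $I$-free family.

Take $(\omega,\phi_0)\in\cO'$, and subspaces $(Y_j)_{j\in I}$ as in Definition \ref{free} at $\omega$. Keep $Y_j$ fixed for $j\ne i$. Call an $s$-dimensional subspace of $U_i(\omega)$ \emph{good} if \eqref{onto} is onto when it is used as $Y_i$. In terms of a basis of the subspace, this means that some minor, which is a polynomial in the basis vectors, is nonzero. One good subspace exists, so the good subspaces are dense.

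Since $\dim U_i(\omega)\ge s+1$, the space $U_i(\omega)\cap\phi_0^\perp$ contains an $s$-dimensional subspace. Let $Y_i$ be a good subspace close to it. Then $Y_i^\perp$ contains vectors close to $\phi_0$. It has dimension $r>\dim W_i$, so we can choose
\[
\phi\in Y_i^\perp\setminus W_i(\omega)\qquad\text{with}\qquad(\omega,\phi)\in\cO' .
\]
At this point $Y_i\subset Q_i^\perp$. As sections of $Q_i$ we use the sections of $W_i$, which do not depend on $\phi$, and the section $\phi$ itself, which does not depend on $\omega$. Variations of the old vectors give arbitrary forms on the spaces $W_j\times Y_j$, $j\in I$, and give zero on $\R\phi\times Y_i$. Variations of $\phi$ give an arbitrary form on $\R\phi\times Y_i$, and give zero on all the $W_j\times Y_j$. Hence $(Q_j)_{j\in I}$ is free at $(\omega,\phi)$.
\end{proof}

\subsection{Construction of the scenario}
The two lemmas allow us to force one more large error and remain in the same situation.

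\begin{lem}\label{round}
Let $\cO$ be an $I$-free family at step $k$, and suppose that $D<|I|\,rs$. For every $R>0$ there is an $I$-free family at a later step $k'$, whose points extend points of $\cO$, and a time $t\in(k'-\frac12,k')$ such that $E(t)>R\rho(t)$ on the whole family.
\end{lem}

\begin{proof}
By Lemma \ref{cost}, some $i\in I$ has $\dim W_i<r$. By the constant rank theorem we may shrink $\cO$ and identify it with a product of open cubes $\mathcal C_1\times\mathcal C_2$, in such a way that $\zeta$ depends only on the first factor and $\ker d\zeta$ is the tangent space of the second.

The evolution during pauses depends only on the point of $\mathcal C_1$. By Lemma \ref{baire}, for each $l$ the points of $\mathcal C_1$ near which the modes of the next $l$ pauses are constant form an open dense set. Choose a point $c_1$ in all these sets.

Since $U_i\ne0$, the function $\theta_i$ is not constant on $\{c_1\}\times\mathcal C_2$. So this set contains points $\omega,\omega'$ with $\theta_i\ne\theta_i'$, and they have the same mode and state. Choose $|\phi|<1$ with $\phi^T\theta_i\ne\phi^T\theta_i'$, and let $c,\tau$ be given by Lemma \ref{probe}. Take $k'>k$ so large that $R\rho(t)<c$ at $t=k'-\frac12+\tau$. Pause before step $k'$, and give $\phi$ to agent $i$ at step $k'$. For one of the two points, say $\omega$, we have $E(t)>R\rho(t)$.

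By the choice of $c_1$, the modes before time $k'$ are constant near $\omega$. Hence this strict inequality persists on a product neighborhood $\cO_1\times\mathcal B$ of $(\omega,\phi)$. Apply case (1) of Lemma \ref{step} to each pause, starting inside $\cO_1$. We obtain an $I$-free family $\cO_2\subset\cO_1$ at step $k'-1$ that still has $\dim W_i<r$. Case (3), with $\cO'=\cO_2\times\mathcal B$, gives the required family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Let $I=\{1,\dots,n\}$, so that $D<|I|rs$. Starting from the family at step $0$, apply Lemma \ref{round} with $R=1,2,\dots$. We obtain families $\cO^{(R)}$ and times $t_R\to\infty$ with $E(t_R)>R\rho(t_R)$ on $\cO^{(R)}$. At each stage we shrink the new family so that its closure is compact and projects into the previous family.

An inverse sequence of nonempty compact sets has a nonempty limit. So there are a parameter $\theta$ and an infinite sequence of vectors whose initial segments lie in all the families. The corresponding pulse scenario satisfies \eqref{norate}. By \eqref{pulse}, its regressors have bounded derivatives of every order.

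(b) We precede the construction by $nm$ steps in which each agent receives $m$ vectors. The $l$-th vector of each agent is restricted to the open ball of radius $1/(4\sqrt m)$ around half the $l$-th coordinate vector. Lemma \ref{step} permits this restriction. The matrix of these $m$ vectors is within $1/4$ of $\frac12I_m$ in norm, which gives the stated form of Condition 1.

These steps are ordered as follows. Start with $I=\{1,\dots,n\}$. As long as some agent has received fewer than $m$ vectors and has $\dim W_i<r$, give it its next vector, using case (3) of Lemma \ref{step}. When this is no longer possible, every unfinished agent has $\dim W_i=r$. By Lemma \ref{cost}, there are at most $D/(rs)<\lceil n/2\rceil$ such agents. Remove them from $I$, and give them their remaining vectors using case (2). We now have an $I$-free family with
\[
|I|\ge n-\lceil n/2\rceil+1\ge\lceil n/2\rceil .
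\]
Thus $D<|I|rs$, and we continue as in (a).

It remains to construct the two controllers. The first uses the principle, also behind \cite{KK}, that an estimate needs only finitely many exact corrections. Agent $i$ stores an affine space $F_i\ni\theta_i$ in the form \eqref{flat}, initially $\R^m$, and uses $\hat\theta_i\in F_i$ as in Section \ref{sec4}. Let $\varepsilon_i=y_i-\Phi_i\hat\theta_i$. With $m+1$ integrators, reset at integer times, the agent computes
\[
g_i=\int_{k-1}^k\Phi_i^T\varepsilon_i\,dt,\qquad \ell_i=\int_{k-1}^k\varepsilon_i^Ty_i\,dt .
\]
At time $k$ it adds the equation $g_i^T\vartheta=\ell_i$ to $F_i$. The true parameter satisfies this equation, while the current estimate satisfies
\[
\ell_i-g_i^T\hat\theta_i=\int_{k-1}^k|\varepsilon_i|^2dt .
\]
So $\dim F_i$ drops after every interval on which $\varepsilon_i$ is not identically zero, and there are at most $m$ such intervals. Hence $z$ is bounded, Assumption \ref{ass2} holds, and $\varepsilon_i(t)=0$ for large $t$. Lemma \ref{iss} gives exponential decay.

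The second controller has $\lceil n/2\rceil$ blocks of $\lfloor(m+1)^2/4\rfloor+m+1$ states. The first $\lceil n/2\rceil$ agents use them to run the rule of Section \ref{sec4}, while the others use $\hat\theta_i=0$. Under Condition 1, all the spaces $F_i$ of the first group become points in finite time. Each point is then copied into $m$ further states. The blocks are passed to the remaining agents, which run the integral rule above. Again $z$ is bounded in every scenario. Under Condition 1, all $\varepsilon_i$ vanish for large $t$, and Lemma \ref{iss} applies.
\end{proof}

\section{Examples}\label{sec6}

We first take $n=5$ agents of dimension $p=4$, as in the example of \cite{ChJ}, with $m=20$ parameters each. The gradient law has $100$ states in total, and five history stacks of full rank have at least $2000$. The theorems give the following values of the total order $N$.
\begin{center}
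\begin{tabular}{llrr}
\hline
Requirement & Controller & Necessary & Sufficient\\
\hline
Uniform exponential consensus & continuous & $1125$ & $1150$\\
Uniform exponential consensus & switched & $530$ & $550$\\
Exponential decay, every scenario & switched & $480$ & $655$\\
Exponential decay under Condition 1 & switched & $280$ & $453$\\
\hline
\end{tabular}
\end{center}

Next consider the gradient controller recalled in \cite{ChJ}. It consists of \eqref{input} and
\[
\dot{\hat\theta}_i=\Phi_i^TB^TP\sum_{j=1}^na_{ij}(x_i-x_j).
\]
The function $x^T(\mathcal L\otimes P)x+\sum_i|\hat\theta_i-\theta_i|^2$ is nonincreasing, so Assumption \ref{ass2} holds. If $\lfloor m^2/4\rfloor>2(m+p)$, Theorem \ref{thm3}(b) shows that this controller has no convergence rate under Condition 1. For fixed $p$ and large $m$, the same is true of every smooth finite-gain modification with $o(m^2)$ states per agent. This includes momentum terms, diagonal gain adaptation and covariance approximations of rank $o(m)$.

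Two examples explain the hypotheses. For scalar integrators, the input $u=-e^t\mathcal Lx$ has order zero and gives $E(t)=O(e^{-t})$ in every scenario. So Assumption \ref{ass2} cannot be dropped. If the functions $\Phi_i(t)$ are known in advance, then $\Gamma_i(t)$ in \eqref{ls} can be computed offline, and $m$ states per agent suffice. So it matters that one controller must serve all regressors.

Finally, the three theorems hold for adaptive regulation of a single plant, with $n=1$, $E=|x|$ and $u=Kx-\Phi\hat\theta$ in the designs. The network enters only through Lemmas \ref{iss} and \ref{probe}, which remain valid because $A+BK$ is Hurwitz and $B\beta\ne0$.

\section{Conclusion}

For deterministic finite-gain controllers that read the regressors online, we found the order needed for uniform exponential consensus, up to $p+1$ states per agent. It is the size of the least-squares state for continuous controllers, and about half of that for switched controllers. Below an explicit quadratic order, smooth and switched controllers have no convergence rate at all.

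The results concern exact measurements and exact real states. The designs show that the bounds are sharp, and we make no claim about their robustness to noise. We have not determined the minimal order of a continuous controller when the decay is not required to be uniform. For smooth controllers, Theorem \ref{thm3} shows that it is at least quadratic in $m$.

\begin{thebibliography}{99}

\bibitem{Ab} H. Abelson, Lower bounds on information transfer in distributed computations, \emph{J. ACM} 27 (1980).

\bibitem{ABOP} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, \emph{IEEE Trans. Automat. Control} 62 (2017).

\bibitem{Bl} M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720.

\bibitem{ChJ} W. Choi and P. Jang, Adaptive consensus with exponential decay, arXiv:2506.07203.

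\bibitem{CJ} G. Chowdhary and E. Johnson, Concurrent learning for convergence in adaptive control without persistency of excitation, \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010.

\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir, Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498.

\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.} 63 (1989).

\bibitem{Par} Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning, preprint, arXiv:2612.45339.

\bibitem{JA} R. Jenkinson Alvarez, Prediction is not a sufficient memory state, arXiv:2610.13881.

\bibitem{KK} I. Karafyllis and M. Krstic, Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, \emph{IEEE Trans. Automat. Control} 63 (2018).

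\bibitem{Kr} G. Kreisselmeier, Adaptive observers with exponential rate of convergence, \emph{IEEE Trans. Automat. Control} 22 (1977).

\bibitem{LPB} B. Lai, D. Panagou and D. S. Bernstein, Recursive least squares with fading regularization for finite-time convergence without persistent excitation, preprint, 2025. The rule \eqref{ls} is a continuous-time variant of this idea.

\bibitem{Ma} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{MRS} J. Mei, W. Ren and Y. Song, A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs, \emph{IEEE Trans. Automat. Control} 66 (2021).

\bibitem{MS} J. J. Mor\'e and D. C. Sorensen, Computing a trust region step, \emph{SIAM J. Sci. Statist. Comput.} 4 (1983).

\bibitem{PKD} A. Parikh, R. Kamalapurkar and W. E. Dixon, Integral concurrent learning: adaptive control with parameter convergence using finite excitation, \emph{Int. J. Adapt. Control Signal Process.} 33 (2019).

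\bibitem{Raz} R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, \emph{J. ACM} 66 (2019).

\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant, Memory-sample tradeoffs for linear regression with small error, arXiv:1904.08544.

\end{thebibliography}

\end{document}
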